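\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Exact tail bounds for high-dimensional linear processes with mixingale innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the worst-case deviation, including its leading constant, of the partial sums of a vector linear process whose innovations are sub-Weibull mixingales with a stretched-exponential rate. The upper bound is nonasymptotic, needs no stationarity and holds for square-summable filters, so it covers long memory. When products of two innovations are also mixingales, we find the worst case again for short-memory filters. A single formula then describes a Gaussian regime governed by the long-run variance, a Poisson regime, and the transition between them. Both results come from letting the truncation level and the memory length increase along successive passage times. We deduce exact large deviation constants, attained by stationary ergodic sequences, and necessary and sufficient growth conditions on the dimension.
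\end{abstract}

\section{Introduction}

This paper determines how large the partial sums of a linear process $\Y_t=\sum_{j\ge0}C_j\X_{t-j}$ in $\R^n$ can be when only two things are known about the innovations. Their tails decay like $\exp(-(x/K)^\alpha)$, and their $m$-step conditional means have $p$th moments that decay like $\exp(-m^\gamma/c_\rho)$. Throughout,
\[
\beta=\frac2\alpha+\frac1\gamma,\qquad \delta=\frac1\alpha+\frac1\gamma,\qquad \kappa=c_\rho^{1/\gamma}.
\]

Mendes and Lopes (2023) studied this class by combining the triplex inequality of Jiang (2009) with the Beveridge--Nelson decomposition. They require $\sum_j j|\be_i'C_j|_1<\infty$. At probability level $e^{-q}$, their bound on a sum of $T$ terms is of order at least $\sqrt T\,q^{1/2+\delta}$. We improve their Theorems 1 and 2 in two directions.

First, under the same tail and dependence conditions, the worst-case deviation is asymptotically
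\[
Kv_T\sqrt{\frac{2\kappa\,q^{1+\beta}}{1+\beta}},
\]
where $v_T$ is an explicit norm of the filter. The upper bound holds for every square-summable filter (Theorem \ref{t:lp}). It is attained for summable and for fractional filters (Theorem \ref{t:sharp}).

Second, suppose that products of two innovations are mixingales too, as Mendes and Lopes assume when they treat autocovariances. Then the answer changes in order, and we determine it with its constant (Theorem \ref{t:prod}). It equals the Gaussian value $\sqrt{2\sigma^2Tq}$, with $\sigma^2$ the long-run variance, precisely when $q=o(T^{1/(1+2\delta)})$. In that range heavy tails and dependence cost nothing beyond $\sigma^2$. Far beyond it, the deviation has order $q^{1+\delta}/\log T$.

For martingale differences, Lesigne and Voln\'y (2001) and Fan, Grama and Liu (2012) found the optimal power of $T$, with different constants in their upper and lower bounds. For stationary mixingales, the power $q^{(1+\beta)/2}$ can be extracted from moment inequalities such as that of Peligrad, Utev and Wu (2007) by optimising over the order of the moment. We therefore do not claim that power as new. What the first result adds is the exact constant, the extremal processes and the generality of the filter. Moment bounds for weighted sums of dependent innovations appear in Dedecker, Merlev\`ede and Peligrad (2011).

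Conditions on conditional expectations of products are used for Rosenthal inequalities by Merlev\`ede and Peligrad (2013), and for Fuk--Nagaev inequalities for bounded sequences by Dedecker, Merlev\`ede and Rio (2023). Gaussian tail behaviour is known under assumptions of other kinds: mixing (Merlev\`ede, Peligrad and Rio, 2011), functional dependence (Jirak, 2026), or control of the quadratic characteristic of a martingale (Fan, Grama and Liu, 2012). See also Shen and Lv (2026) on the role of the variance in sub-Weibull concentration. We know of no earlier work that identifies the worst case in either of the two mixingale classes.

\subsection{Notation}
We write $|\cdot|_p$ for the $\ell_p$ norm, $\|\cdot\|_p$ for the $L_p$ norm and $\be_i$ for the $i$th coordinate vector. The sign function acts entrywise, with $\sgn0=1$. All processes are adapted to a filtration $\{\F_t\}_{t\in\mathbb Z}$, and $\E_t=\E[\,\cdot\,|\F_t]$. The numbers $\alpha,\gamma,c_\rho>0$ and $p\ge1$ are fixed. Unless stated otherwise, $c$ is a constant that depends only on them and may change from line to line.

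\section{Preliminaries}
This section states the basic assumption and gives the inequalities for scalar sequences. Longer proofs are in the appendix.

\subsection{Sub-Weibull mixingales}
Let $\psi_\alpha(x)=\exp(x^\alpha)-1$.

\begin{assumption}[M]
There are $K>0$ and $B\ge1$ such that, for all $i$, $t$ and $m\ge1$,
\[
\E\psi_\alpha(|X_{it}|/K)\le B,\qquad \E|\E_{t-m}X_{it}|^p\le BK^pe^{-m^\gamma/c_\rho}.
\]
\end{assumption}

Consider a centred sequence with $\psi_\alpha$ norms at most $K$ and $\|\E_{t-m}X_{it}\|_p\le c_{it}\rho_m$, where $\rho_m\le e^{-m^\gamma/(pc_\rho)}$, as in Corollaries 1 and 2 of Mendes and Lopes (2023). It satisfies (M) with $B=1\vee\sup_{i,t}(c_{it}/K)^p$. For a weighted sum, only the times with nonzero weight enter this supremum, since the other variables can be replaced by zero.

\subsection{Passage times}
A triplex inequality truncates the variables and the memory once, at levels matched to the final probability $e^{-q}$. But a path that ends in an event of probability $e^{-q}$ first passes through less rare events, on which smaller levels suffice. The next lemma lets us use this.

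\begin{lemma}\label{l:ladder}
Let $Z_0=0,Z_1,\dots,Z_T$ be adapted and let $d,h_1,\dots,h_J>0$. Suppose that the events $E_1,\dots,E_J$ satisfy, for all $j\le J$ and $1\le s\le T$,
\begin{equation}\label{eq:step}
\Pr\Big(E_j\cap\Big\{\max_{s\le k\le T}(Z_k-Z_{s-1})>h_j\Big\}\,\Big|\,\F_s\Big)\le e^{-d}.
\end{equation}
Then
\[
\Pr\Big(\max_{k\le T}Z_k>\sum_{j=1}^Jh_j\Big)\le e^{-Jd}+\sum_{j=1}^Je^{-(J-j)d}\Pr(E_j^c).
\]
\end{lemma}
\begin{proof}
Let $\nu_0=1$ and let $\nu_j$ be the first $k$ with $Z_k>h_1+\dots+h_j$, or $\infty$ if there is none. If $\nu_j<\infty$ and $\nu_{j-1}=s$, then $s\le\nu_j$ and $Z_{\nu_j}-Z_{s-1}>h_j$. Since $\{\nu_{j-1}=s\}\in\F_s$, summing over $s$ gives $\Pr(\nu_j<\infty)\le e^{-d}\Pr(\nu_{j-1}<\infty)+\Pr(E_j^c)$. Iterate.
\end{proof}

\subsection{Concentration inequality}
For a scalar sequence, $M>0$ and an integer $m\ge1$, put
\begin{equation}\label{eq:R}
X_t'=X_t\one\{|X_t|\le M\},\qquad R_t(M,m)=X_t-X_t'+\E_{t-m}X_t'.
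\end{equation}

\begin{theorem}[Multilevel triplex inequality]\label{t:multi}
Let $\{X_t\}$ be any adapted real sequence and $w\in\R^T$. Choose $d,y>0$ and pairs $(M_j,m_j)$, $j\le J$. Set
\[
H=\sum_{j=1}^Jm_jM_j^2(d+2+\log m_j),\qquad
\Pi_j=\Pr\Big(\max_{k\le T}\Big|\sum_{t=1}^kw_tR_t(M_j,m_j)\Big|>y\Big).
\]
Then
\[
\Pr\Big(\max_{k\le T}\Big|\sum_{t=1}^kw_tX_t\Big|>|w|_2\sqrt{2H}+2Jy\Big)\le2e^{-Jd}+2\sum_{j=1}^Je^{-(J-j)d}\,\Pi_j.
\]
\end{theorem}

No particular decay rate is needed here. If $\|\E_{t-m}X_t\|_p\le c_t\rho_m$, $w_t=1$ and $y=Tx$, then Markov's and Jensen's inequalities give
\[
\Pi_j\le(2/x)^p\Big(\rho_{m_j}^p\,T^{-1}\sum_{t\le T}c_t^p+2^p\max_{t\le T}\E|X_t|^p\one\{|X_t|>M_j\}\Big).
\]
So $J=1$ yields the usual three terms. For $J>1$ the tail and dependence terms of the early levels are discounted by $e^{-(J-j)d}$, which allows $M_j$ and $m_j$ to start small. Define
\[
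G(q)=\sqrt{\frac{2\kappa\,q^{1+\beta}}{1+\beta}},\qquad \epsilon_q=\sqrt{\frac{\log q}{q}}+q^{-1/\gamma}.
\]

\begin{theorem}[Concentration for weighted mixingale sums]\label{t:scalar}
Let the real sequence $\{X_t\}$ satisfy (M). For all $T$, $w\in\R^T$ and $q\ge3$,
\[
\Pr\Big(\max_{k\le T}\Big|\sum_{t=1}^kw_tX_t\Big|>(1+c\epsilon_q)K|w|_2\,G(q)\Big)\le Be^{-q}.
\]
For $w\in\ell_2(\mathbb Z)$, the series $\sum_tw_tX_t$ converges in $L_2$ and its absolute value obeys the same bound.
\end{theorem}

The constant has a simple meaning. On an event of probability $e^{-u}$ the variables may have size $u^{1/\alpha}$ and memory $\kappa u^{1/\gamma}$, hence variance $\kappa u^\beta$ per unit of time. The quantity $G(q)^2/2$ is the integral of this variance over $0\le u\le q$.

\section{Linear processes with dependent innovations}
We now pass to $\Y_t=C(L)\X_t=\sum_{j\ge0}C_j\X_{t-j}$, treating its partial sums directly as weighted sums of the innovations. With $C_j=0$ for $j<0$, let
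\[
A_{k,s}=\sum_{t=1}^kC_{t-s},\qquad v_k^2=\max_{i\le n}\sum_{s\in\mathbb Z}|\be_i'A_{k,s}|_1^2,
\]
so that $\sum_{t=1}^k\Y_t=\sum_sA_{k,s}\X_s$.

\begin{theorem}[Concentration for linear processes]\label{t:lp}
Let $\{\X_t\}$ satisfy (M) and let $\sum_j|\be_i'C_j|_1^2<\infty$ for each $i$. Then $\Y_t$ is well defined in $L_2$, and the following hold for all $n$, $T$ and $q\ge3$.
\begin{enumerate}
\item[(a)] $\displaystyle\Pr\Big(\Big|\sum_{t=1}^T\Y_t\Big|_\infty>(1+c\epsilon_q)Kv_TG(q)\Big)\le Bne^{-q}$.
\item[(b)] If $v_k\le V\min\{1,D(k/T)^\vartheta\}$ for all $k\le T$ and some $V,D,\vartheta>0$, then
\[
\Pr\Big(\max_{k\le T}\Big|\sum_{t=1}^k\Y_t\Big|_\infty>(1+c\epsilon_q)KVG(q)\Big)\le Bne^{-q},
\]
where $c$ now depends also on $D$ and $\vartheta$.
\end{enumerate}
\end{theorem}

\begin{remark}[Short memory]
Suppose that $\bar a=\max_i\sum_j|\be_i'C_j|_1<\infty$ and $c_\infty:=\max_i|\be_i'C(1)|_1>0$. We have $A_{k,s}=\sum_jC_j\one\{1-j\le s\le k-j\}$. By Minkowski's inequality, for $k\le T$ the sequence $(|\be_i'A_{k,s}|_1)_s$ is within $\ell_2$ distance
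\[
r_T=\max_i\sum_j|\be_i'C_j|_1\sqrt{2\min(j,T)}
\]
of $|\be_i'C(1)|_1\one\{1\le s\le k\}$. Also $v_k\le\bar a\sqrt k$. Hence (b) applies with $V=c_\infty\sqrt T+r_T$, $D=\bar a/c_\infty$ and $\vartheta=1/2$. For a fixed summable filter, $r_T=o(\sqrt T)$. Under the condition of Mendes and Lopes,
\begin{equation}\label{eq:BN}
\max_i\sum_jj|\be_i'C_j|_1\le\tilde c_\infty,
\end{equation}
we have $r_T\le\sqrt2\,\tilde c_\infty$.
\end{remark}

\begin{remark}[Long memory]
Let $C_j=((j+1)^d-j^d)C$ with $0<d<1/2$ and $C\ne0$. Then $A_{k,s}=((k+1-s)_+^d-(1-s)_+^d)C$, and $v_k$ is asymptotic to a multiple of $k^{1/2+d}$. Part (b) applies with $V\sim v_T$, although $C(1)$ does not exist.
\end{remark}

The next theorem shows that neither the norm $v_T$ nor the constant in $G$ can be improved.

\begin{theorem}[Sharpness]\label{t:sharp}
Let $T,q\to\infty$ with $q^{1+1/\gamma}=o(T)$. The dimension and the filter may depend on $T$. Let $i$ attain the maximum in $v_T>0$, and suppose that
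\begin{equation}\label{eq:profile}
x\mapsto\sqrt T\,|\be_i'A_{T,\lceil Tx\rceil}|_1/v_T\quad\text{converges in }L_2(\R).
\end{equation}
For each $\epsilon>0$ and all large $T$, there are innovations satisfying (M) with $B=1$ such that
\[
\Pr\Big(\Big|\sum_{t=1}^T\Y_t\Big|_\infty>(1-\epsilon)Kv_TG(q)\Big)\ge e^{-q}.
\]
They have the form $\X_s=K\xi_s\sgn(A_{T,s}'\be_i)$ with $\xi_s$ scalar. If $\log T=o(q)$, one strictly stationary ergodic sequence $\{\xi_s\}$, depending only on $\alpha,\gamma,c_\rho,p$, serves in all cases.
\end{theorem}

Condition \eqref{eq:profile} holds for every fixed filter in the two remarks. The limit is $\one_{(0,1]}$ in the first and a multiple of $(1-x)_+^d-(-x)_+^d$ in the second.

\section{Innovations with mixingale products}
The extremal sequences of Theorem \ref{t:sharp} have rare, long periods of high conditional variance. In this section we exclude such periods by a condition on second moments, and find the new worst case.

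\begin{assumption}[P]
For all $i,j$, all $s\le t$ and all $m\ge1$,
\[
\E\big|\E_{s-m}[X_{is}X_{jt}]-\E[X_{is}X_{jt}]\big|\le BK^2e^{-m^\gamma/c_\rho}.
\]
The number $\sigma>0$ satisfies $\E(\sum_{t\in I}\be_i'C(1)\X_t)^2\le\sigma^2|I|+B(c_\infty K)^2$ for all $i$ and all intervals $I$.
\end{assumption}

The first part follows from the hypothesis of Theorem 3 in Mendes and Lopes (2023) when their mixingale constants are bounded. The second part serves to define $\sigma$. Indeed, under (M) covariances decay faster than any power, by \eqref{eq:cond} below. For weakly stationary innovations one may therefore take $\sigma^2$ to be the largest long-run variance of a coordinate of $\Y_t$, after enlarging $B$.

Let $\varphi(z)=e^z-1-z$ and let $g$ be the inverse of $z\mapsto\varphi(z)/z$ on $(0,\infty)$. Define
\begin{equation}\label{eq:Q}
\begin{gathered}
b(u)=c_\infty K\kappa\,u^\delta,\qquad \ell(\mu,b)=\frac{b}{g(\mu b/\sigma^2)},\\
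Q_T(q)=\min_{\mu>0}\Big\{\mu T+\int_0^q\ell(\mu,b(u))\,du\Big\}.
\end{gathered}
\end{equation}

\begin{theorem}[Exact deviations under mixingale products]\label{t:prod}
Fix $K,B,\sigma,\tilde c_\infty$ and $c_\infty>0$. Let $T,q\to\infty$ with $Q_T(q)=O(T)$, and let $\epsilon>0$. Eventually the following hold, simultaneously for all $n$ and all filters satisfying \eqref{eq:BN} and $\max_i|\be_i'C(1)|_1=c_\infty$.
\begin{enumerate}
\item[(a)] For all innovations satisfying (M) and (P),
\[
\Pr\Big(\max_{k\le T}\Big|\sum_{t=1}^k\Y_t\Big|_\infty>(1+\epsilon)Q_T(q)\Big)\le ne^{-q}.
\]
\item[(b)] If $\psi_\alpha(\sigma/(c_\infty K))<B$, there are serially uncorrelated innovations satisfying (M) and (P) such that
\[
\Pr\Big(\Big|\sum_{t=1}^T\Y_t\Big|_\infty>(1-\epsilon)Q_T(q)\Big)\ge e^{-q}.
\]
If $\log T=o(q)$, they can be taken to be a constant sign vector times one strictly stationary ergodic sequence that depends only on the fixed parameters.
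\end{enumerate}
\end{theorem}

The range $Q_T(q)=O(T)$ covers all bounded deviations of the sample mean. The condition in (b) ensures that the variance is compatible with the tail bound. The next lemma describes $Q_T$.

\begin{lemma}\label{l:Q}
Put $\varrho=q\,b(q)^2/(\sigma^2T)$. Then $Q_T(q)=\sqrt{2\sigma^2Tq}\,F(\varrho)$, where $F$ depends only on $\delta$, is nondecreasing, exceeds $1$ on $(0,\infty)$ and has $F(0+)=1$. As $\varrho\to\infty$,
\[
Q_T(q)\sim\frac{q\,b(q)}{(1+\delta)\log\varrho}.
\]
\end{lemma}

Thus the Gaussian bound holds over the whole class if and only if $q=o(T^{1/(1+2\delta)})$. In that range it improves the order $\sqrt T q^{1/2+\delta}$ of Mendes and Lopes by the factor $q^\delta$. It also replaces the scale $c_\infty K$ by the long-run standard deviation.

\section{Applications}
We give two consequences. For simplicity take $C(L)=I$ and write $S_k=\sum_{t=1}^k\X_t$. Whenever (P) is used, assume $\psi_\alpha(\sigma/K)<B$.

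\subsection{Large deviations of averages}
\begin{corollary}\label{c:ld}
Let $n=1$, $x>0$ and $P_T(x)=\Pr(\max_{k\le T}|S_k|>Tx)$. Under (M),
\[
\limsup_{T\to\infty}\frac{\log P_T(x)}{T^{1/(1+\beta)}}\le-\Big(\frac{(1+\beta)x^2}{2\kappa K^2}\Big)^{1/(1+\beta)}.
\]
Under (M) and (P),
\[
\limsup_{T\to\infty}\frac{\log P_T(x)}{(T\log T)^{1/(1+\delta)}}\le-\Big(\frac{\delta x}{\kappa K}\Big)^{1/(1+\delta)}.
\]
Each class contains a strictly stationary ergodic sequence for which the limit exists and equality holds for every $x>0$.
\end{corollary}
\begin{proof}
For $q=aT^{1/(1+\beta)}$ we have $K\sqrt T\,G(q)=TKG(a)$. For $q=a(T\log T)^{1/(1+\delta)}$ we have $\log\varrho\sim\frac{\delta}{1+\delta}\log T$, so $Q_T(q)\sim T\kappa Ka^{1+\delta}/\delta$. Apply Theorems \ref{t:scalar}, \ref{t:sharp} and \ref{t:prod} with $a$ on either side of the value that makes these expressions equal to $Tx$.
\end{proof}

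\begin{remark}[Martingale differences]
For martingale differences, the proofs of Theorems \ref{t:scalar} and \ref{t:sharp} apply with every $m_j=1$, $\kappa=1$ and $\beta=2/\alpha$. At $x=K=1$ the exact constant is $(2\phi)^{-\phi}$, where $\phi=\alpha/(\alpha+2)$. Theorem 2.1 of Fan, Grama and Liu (2012) places it between $16^{-\phi}$ and $3$.
\end{remark}

\subsection{Growth of the dimension}
\begin{corollary}\label{c:dim}
Let $n,T\to\infty$ with the other parameters fixed.
\begin{enumerate}
\item[(a)] Under (M), if $(\log n)^{1+1/\gamma}=o(T)$, then $\max_{k\le T}|S_k|_\infty\le(1+o_P(1))K\sqrt T\,G(\log n)$.
\item[(b)] Under (M) and (P), if $Q_T(\log n)=O(T)$, then $\max_{k\le T}|S_k|_\infty\le(1+o_P(1))Q_T(\log n)$.
\end{enumerate}
In each case equality holds for some triangular array in the class.
\end{corollary}
\begin{proof}
For the upper bounds take $q=(1+\epsilon)\log n$, using \eqref{eq:scale} below in case (b). For the lower bounds take $n$ independent copies of the scalar extremal sequence with $q=(1-\epsilon)\log n$. Each copy exceeds the threshold with probability at least $n^{\epsilon-1}$, so some copy does with probability tending to one. Conditional expectations of cross products factorise, and they satisfy (P) by Lemma \ref{l:member}. Finally let $\epsilon\to0$ slowly.
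\end{proof}

Consequently $\max_{k\le T}|S_k|_\infty/T\to0$ in probability for all arrays satisfying (M) if and only if $\log n=o(T^{1/(1+\beta)})$. Under (M) and (P) the condition is $\log n=o((T\log T)^{1/(1+\delta)})$. For necessity at larger $n$, add zero coordinates. When $\alpha=2$ and $\gamma=1$ these thresholds are $T^{1/3}$ and $(T\log T)^{2/5}$, against the sufficient rate $T^{1/4}$ of Mendes and Lopes.

\section{Discussion}
We have found the worst-case deviations in two mixingale classes up to a factor $1+o(1)$. When only conditional means are controlled, the worst process raises its variance gradually as its path becomes rarer. When conditional second moments are controlled as well, it keeps its variance fixed and concentrates it in bursts of growing height and length.

The constants are exact as $q\to\infty$, which is the relevant limit when $q$ is of order $\log n$. We have not optimised the lower-order term $c\epsilon_q$, and Theorem \ref{t:prod} gives no rate of convergence. That theorem also keeps the summability condition \eqref{eq:BN}. Theorem \ref{t:multi} applies to polynomial mixingale rates, but we make no claim of optimality for them.

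\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bennett, G. (1962). Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.} 57, 33--45.
\item Dedecker, J., F. Merlev\`ede and M. Peligrad (2011). Invariance principles for linear processes with application to isotonic regression. \emph{Bernoulli} 17, 88--113.
\item Dedecker, J., F. Merlev\`ede and E. Rio (2023). Deviation inequalities for dependent sequences with applications to strong approximations. arXiv:2307.02255.
\item Fan, X., I. Grama and Q. Liu (2012). Large deviation exponential inequalities for supermartingales. \emph{Electron. Commun. Probab.} 17, no. 59.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248.
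\item Jiang, W. (2009). On uniform deviations of general empirical risks with unboundedness, dependence, and high dimensionality. \emph{J. Mach. Learn. Res.} 10, 977--996.
\item Jirak, M. (2026). Optimal Cram\'er-type moderate deviation principles, optimal transport and weak dependence. arXiv:2612.02925.
\item Lesigne, E. and D. Voln\'y (2001). Large deviations for martingales. \emph{Stochastic Process. Appl.} 96, 143--159.
\item McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Ann. Probab.} 3, 829--839.
\item Mendes, E. F. and F. Lopes (2023). Concentration inequalities for high-dimensional linear processes with dependent innovations. arXiv:2307.12395.
\item Merlev\`ede, F. and M. Peligrad (2013). Rosenthal-type inequalities for the maximum of partial sums of stationary processes and examples. \emph{Ann. Probab.} 41, 914--960.
\item Merlev\`ede, F., M. Peligrad and E. Rio (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probab. Theory Related Fields} 151, 435--474.
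\item Peligrad, M., S. Utev and W. B. Wu (2007). A maximal $L_p$-inequality for stationary sequences and its applications. \emph{Proc. Amer. Math. Soc.} 135, 541--550.
\item Phillips, P. C. B. and V. Solo (1992). Asymptotics for linear processes. \emph{Ann. Statist.} 20, 971--1001.
\item Serov, A. A. and A. M. Zubkov (2012). A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838.
\item Shen, Y. and J. Lv (2026). Sharp concentration inequalities: phase transition and mixing of Orlicz tails with variance. arXiv:2603.25934.
\end{list}}

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Auxiliary results}
We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^x$ with conditional probability at most $e^{-x}$.

\begin{lemma}\label{l:convex}
Under (M), if $W=\sum_la_lX_{i_lt_l}$ with $\sum_l|a_l|\le1$, then $\E\exp(|W/K|^\alpha)\le B+e^{1/\alpha}$.
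\end{lemma}
\begin{proof}
The function $\Psi(x)=\exp(\max\{|x|^\alpha,1/\alpha\})$ is even and convex, and $e^{|x|^\alpha}\le\Psi(x)\le\psi_\alpha(|x|)+e^{1/\alpha}$. Apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{l:rem}
Let $\{X_t\}$ be real and satisfy (M) with $K=B=1$. Let $r=p\vee2$, $u\ge1$, $M=u^{1/\alpha}$, $m=\lceil\kappa u^{1/\gamma}\rceil$ and $R_t=R_t(M,m)$. For finitely supported $w$,
\[
\Big\|\max_k\Big|\sum_{t\le k}w_tR_t\Big|\Big\|_r\le cu^ce^{-u/r}|w|_2,\qquad\Big\|\sum_tw_tX_t\Big\|_r\le c|w|_2.
\]
\end{lemma}
\begin{proof}
Integrating the bound $\Pr(|X_t|^\alpha>v)\le2e^{-v}$ gives
\begin{equation}\label{eq:tail}
\E|X_t|^r\one\{|X_t|>v^{1/\alpha}\}\le cv^ce^{-v},\qquad v\ge1.
\end{equation}
We claim that
\begin{equation}\label{eq:cond}
\E|\E_{t-l}X_t|^r\le cv^ce^{-v}\qquad\text{when }v=l^\gamma/c_\rho\ge1.
\end{equation}
For $p\ge2$ this follows from (M). For $p<2$, put $W=\E_{t-l}X_t$ and $U=\E_{t-l}[|X_t|\one\{|X_t|>v^{1/\alpha}\}]$. Then $|W|\le v^{1/\alpha}+U$, so $W^2\le(2v^{1/\alpha})^{2-p}|W|^p+4U^2$. Now (M) and \eqref{eq:tail} give \eqref{eq:cond}.

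Following McLeish (1975), write $R_t=\sum_{l\ge0}(\E_{t-l}-\E_{t-l-1})R_t$. The series converges in $L_r$, because $\E_{t-l}R_t=\E_{t-l}X_t$ for $l\ge m$. For fixed $l$ the terms are martingale differences in $t$. The inequalities of Doob, Burkholder and Minkowski therefore bound the first norm in the lemma by
\[
c|w|_2\sum_{l\ge0}\sup_t\|\E_{t-l}R_t\|_r.
\]
Each of the $m$ terms with $l<m$ is at most $\sup_t(2\|X_t-X_t'\|_r+\|\E_{t-m}X_t\|_r)\le cu^ce^{-u/r}$. For $l\ge m$ use \eqref{eq:cond}, and note that at most $c(u+k+1)^{1/\gamma}$ values of $l$ have $l^\gamma/c_\rho\in[u+k,u+k+1)$. Summing over $k\ge0$ proves the first bound. The same argument applied to $X_t$ proves the second.
\end{proof}

We next record some properties of the functions in \eqref{eq:Q}. Since $\varphi(z)/z=\sum_{k\ge1}z^k/(k+1)!$, the function $g$ is increasing and concave, with $g(a)<2a$. Moreover $g(a)\sim2a$ at $0$, $g(a)\sim\log a$ at $\infty$, and
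\begin{equation}\label{eq:g}
e^{g(a)}=1+(1+a)g(a).
\end{equation}
In particular $a/g(a)$ is increasing. So for $\theta\ge1$,
\begin{equation}\label{eq:scale}
\frac{\sigma^2}{2\mu}<\ell(\mu,b)\le\ell(\mu,\theta b)\le\theta\ell(\mu,b),\qquad Q_T(q)\le Q_T(\theta q)\le\theta^{1+\delta}Q_T(q).
\end{equation}
The first inequality also shows that the minimum in \eqref{eq:Q} is attained.

\begin{proof}[Proof of Lemma \ref{l:Q}]
Let $\Gamma(a)=2a/g(a)$, which increases from $\Gamma(0+)=1$. Substituting $\mu=x\sigma\sqrt{q/(2T)}$ gives
\[
F(\varrho)=\min_{x>0}\Big\{\frac x2+\frac1{2x}\int_0^1\Gamma\big(xv^\delta\sqrt{\varrho/2}\big)\,dv\Big\},
\]
and the stated properties of $F$ follow. Substituting $a=\mu b(q)/\sigma^2$ instead gives
\[
\frac{Q_T(q)}{q\,b(q)}=\min_{a>0}\Big\{\frac a\varrho+\int_0^1\frac{v^\delta\,dv}{g(av^\delta)}\Big\}.
\]
The expression in braces is at least $1$ if $a\ge\varrho$, and at least $1/((1+\delta)g(\varrho))$ otherwise. For the upper bound take $a=\varrho/\log^2\varrho$. By concavity $v^\delta g(a)/g(av^\delta)\le1$, and this ratio tends to $v^\delta$. Dominated convergence finishes the proof.
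\end{proof}

\section{Proofs of the upper bounds}

\subsection{Mixingales}
\begin{proof}[Proof of Theorem \ref{t:multi}]
Assume $w\ne0$. For $\mu>0$ let $Z_k=\sum_{t=1}^k(w_tX_t-\mu w_t^2)$, and let $E_j$ be the complement of the event defining $\Pi_j$. We verify \eqref{eq:step} with
\[
h_j=2y+m_jM_j^2(d+2+\log m_j)/(2\mu).
\]
Fix $j$ and $s$, drop the index $j$, and put $\xi_t=X_t'-\E_{t-m}X_t'$. On $E$,
\[
Z_k-Z_{s-1}\le2y+\sum_{t=s}^k(w_t\xi_t-\mu w_t^2).
\]
Each summand is at most $2M|w_t|-\mu w_t^2\le M^2/\mu$. So the times $t<s+m$ contribute at most $mM^2/\mu$.

As in Hoeffding (1963), split the times $t\ge s+m$ into $m$ residue classes. Given $\F_{t-m}$, the variable $\xi_t$ is centred and lies in an interval of length $2M$. With $\lambda=2\mu/M^2$, Hoeffding's lemma gives $\E_{t-m}\exp\{\lambda(w_t\xi_t-\mu w_t^2)\}\le1$. By Ville's inequality, the partial sums over one class ever exceed $(d+\log m)/\lambda$ with probability at most $e^{-d}/m$, given $\F_s$. A union bound over the classes proves \eqref{eq:step}.

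Lemma \ref{l:ladder} now bounds the probability that $\max_k\sum_{t\le k}w_tX_t$ exceeds $\mu|w|_2^2+H/(2\mu)+2Jy$. Take $\mu=\sqrt{H/2}/|w|_2$, and repeat with $-w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:scalar}]
By scaling, $K=1$. Multiply the whole sequence by one independent Bernoulli$(1/B)$ variable, and add that variable to every $\F_t$. The new sequence satisfies (M) with $B=1$, and the probability in question is divided by $B$. So we may assume $B=1$.

Apply Theorem \ref{t:multi} with
\[
J=\big\lceil\sqrt{q/\log q}\,\big\rceil,\qquad Jd=q+\log(2J+2),\qquad y=1/q,
\]
\[
u_j=jd+c_1\log q,\qquad M_j=u_j^{1/\alpha},\qquad m_j=\lceil\kappa u_j^{1/\gamma}\rceil.
\]
By Lemma \ref{l:rem} and Markov's inequality, $\Pi_j\le cq^ru_j^cq^{-c_1}e^{-jd}$. Since $u_j\le(2+c_1)q$ and $q\ge3$, a large constant $c_1$ gives $\Pi_j\le e^{-jd}$. The probability bound is then $2(J+1)e^{-Jd}=e^{-q}$.

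Here $d$ is of order $\sqrt{q\log q}$. Hence $(2+\log m_j)/d\le c\epsilon_q$ and $u_J+d\le q(1+c\epsilon_q)$. Also $m_jM_j^2\le\kappa u_j^\beta+u_j^{2/\alpha}$. Therefore
\[
H\le(1+c\epsilon_q)\int_0^{u_J+d}(\kappa u^\beta+u^{2/\alpha})\,du\le(1+c\epsilon_q)\,G(q)^2/2.
\]
As $2Jy\le c\epsilon_qG(q)$, the inequality follows. For $w\in\ell_2(\mathbb Z)$, Lemma \ref{l:rem} gives convergence in $L_2$, and the bound passes to the limit.
\end{proof}

\subsection{Linear processes}
\begin{proof}[Proof of Theorem \ref{t:lp}]
Given vectors $a_s\in\R^n$, put $w_s=|a_s|_1$ and $\xi_s=a_s'\X_s/w_s$, with $\xi_s=0$ if $w_s=0$. By Lemma \ref{l:convex} and Minkowski's inequality, $\{\xi_s\}$ satisfies (M) with $B$ replaced by $(1+e^{1/\alpha})B$. Taking $a_s=C_{t-s}'\be_i$ in Theorem \ref{t:scalar} shows that $Y_{it}$ is well defined. Now take $a_s=A_{k,s-k_0}'\be_i$ and replace $q$ by $q+\log(1+e^{1/\alpha})$. This gives, for all $i$, $k_0$, $k$ and $q\ge3$,
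\begin{equation}\label{eq:incr}
\Pr\Big(\Big|\sum_{t=k_0+1}^{k_0+k}Y_{it}\Big|>(1+c\epsilon_q)Kv_kG(q)\Big)\le Be^{-q}.
\end{equation}
A union bound over $i$ proves (a).

For (b) we use dyadic chaining. Fix $i$. The points of level $l$ are $k_{l,a}=\lfloor aT2^{-l}\rfloor$, $0\le a\le2^l$. From level $l_1=\lceil\log_2T\rceil$ on, they exhaust $\{0,\dots,T\}$. For $1\le l\le l_1$, the point $k_{l,a}$ is within $2^{1-l}T$ of its parent $k_{l-1,\lfloor a/2\rfloor}$.

Let $l_0=\lceil\vartheta^{-1}\log_2q\rceil$. Apply \eqref{eq:incr} with $q+2l_0$ to the sums from $1$ to each point of level $l_0$. For $l_0<l\le l_1$, apply it with $q+2l$ to the sums between each point of level $l$ and its parent. The total failure probability is at most $Be^{-q}\sum_{l\ge1}2^le^{-2l}\le Be^{-q}$. Outside the failure event, every partial sum is bounded in absolute value by
\[
(1+c\epsilon_q)KVG(q+2l_0)+cKV\sum_{l>l_0}2^{-l\vartheta}G(q+2l).
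\]
We have $G(q+2l_0)\le(1+c\epsilon_q)G(q)$. The series is at most $c2^{-l_0\vartheta/2}G(q)\le cq^{-1/2}G(q)$. A union bound over $i$ proves (b).
\end{proof}

\subsection{Mixingale products}
\begin{proof}[Proof of Theorem \ref{t:prod}(a)]
Rescale so that $c_\infty K=1$. In this proof constants may depend on all the fixed parameters, and all estimates are uniform over the class. Let $\mu$ attain the minimum in \eqref{eq:Q}. Then $\mu\le Q_T(q)/T=O(1)$. Also $q=O(T)$, because $Q_T(q)\ge\sqrt{2\sigma^2Tq}$.

\medskip\noindent\emph{Step 1: reduction to a scalar sum.}
Fix $i$ and put $X_t=\be_i'C(1)\X_t$. The Beveridge--Nelson decomposition (Phillips and Solo, 1992) reads
\[
\sum_{t=1}^kY_{it}=\sum_{t=1}^kX_t+\widetilde X_0-\widetilde X_k,\qquad\widetilde X_k=\sum_{j\ge0}\sum_{l>j}\be_i'C_l\X_{k-j}.
\]
By \eqref{eq:BN} and Lemma \ref{l:convex}, $\max_{0\le k\le T}|\widetilde X_k|\le c(q+\log T)^{1/\alpha}$ outside an event of probability $e^{-q}/2$. Now $Q_T(q)\ge\sigma\sqrt T$, and $Q_T(q)\ge(q/2)\ell(\mu,b(q/2))\ge q^{1+\delta}/(c\log q)$. Hence
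\begin{equation}\label{eq:BNrem}
\max_{0\le k\le T}|\widetilde X_k|=o(Q_T(q))\quad\text{outside an event of probability }e^{-q}/2.
\end{equation}
By Lemma \ref{l:convex} and the triangle inequality, $\{X_t\}$ satisfies the scalar forms of (M) and (P), with scale $1$ and a larger $B$. By symmetry it suffices to show that, for each $\epsilon>0$, eventually
\begin{equation}\label{eq:goal}
\Pr\Big(\max_{k\le T}\sum_{t=1}^kX_t>(1+\epsilon)Q_T(q)\Big)\le e^{-q}/4.
\end{equation}

Fix an integer $J\ge2$. For $j\le J$ and a constant $c_1$ chosen below, put
\[
Jd=q+\log(4J+4),\quad u_j=jd+c_1\log T,\quad M_j=u_j^{1/\alpha},\quad m_j=J\lceil\kappa u_j^{1/\gamma}/J\rceil.
\]
We shall apply Lemma \ref{l:ladder} to $Z_k=\sum_{t=1}^k(X_t-\mu')$, where $\mu'=\mu+1/T$. In Steps 2--4 we fix $j$ and drop it from the notation. Note that $u,M,m\to\infty$.

\medskip\noindent\emph{Step 2: the event $E$.}
For an interval $I\subset[1,T]$, let $S_I=\sum_{t\in I}X_t'$, with $X_t'$ as in \eqref{eq:R}, and let $\G_I=\F_{\min I-m}$. Call $I$ \emph{good} if
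\[
|\E[S_I|\G_I]|\le1/T\qquad\text{and}\qquad\E[S_I^2|\G_I]\le\sigma^2|I|+B+1.
\]
This event belongs to $\G_I$. Let $E$ be the event that all such intervals are good and that $X_t=X_t'$ for $1\le t\le T$.

As in \eqref{eq:tail}, the quantities $\Pr(X_t\ne X_t')$, $\E|X_t-X_t'|$ and $\E|X_sX_t-X_s'X_t'|$ are at most $cu^ce^{-u}$. For $s,t\in I$, (M) and (P) give
\[
\E|\E[X_t|\G_I]|^p\le Be^{-u},\qquad\E\big|\E[X_sX_t|\G_I]-\E X_sX_t\big|\le Be^{-u}.
\]
Eventually $u\le T^2$. Markov's inequality, the variance bound in (P) and a union bound then give $\Pr(E^c)\le T^ce^{-u}$, with $c$ independent of $c_1$. Take $c_1=c$, so that $\Pr(E^c)\le e^{-jd}$.

\medskip\noindent\emph{Step 3: one block.}
Let $I\subset[1,T]$ have length $Jm$, and divide it into $J^2$ \emph{cells} of length $m/J$. Let $\chi_I$ be the indicator that $I$ and all its cells are good. Put
\[
\bar b=(1+2/J)Mm,\qquad z=g(\mu Mm/\sigma^2),\qquad\lambda=z/\bar b.
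\]
We claim that eventually
\begin{equation}\label{eq:block}
\E[\chi_Ie^{\lambda S_I}|\G_I]\le e^{\lambda\mu'|I|}.
\end{equation}
Although $S_I$ can be as large as $JMm$, we show that it behaves as if it were bounded by $\bar b$.

Call a cell $I'$ \emph{heavy} if it is good and $S_{I'}>Mm/J^3$. By Chebyshev's inequality, $\Pr(I'\text{ is heavy}\,|\,\G_{I'})\le\theta/J^2$, where $\theta=c_J/(M^2m)$. Suppose that the indices of two cells differ by at least $J+1$. Then the event that the earlier one is heavy belongs to the $\sigma$-field $\G_{I'}$ of the later one. By successive conditioning and a union bound, the probability given $\G_I$ that there are $k$ heavy cells separated in this way is at most $\theta^k$.

Select separated heavy cells greedily from the left, and let $k\ge2$. If at most $k-1$ are selected, all heavy cells lie in $k-1$ runs of $J+1$ cells. On $\{\chi_I=1\}$ this forces
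\[
S_I\le Mm/J+(k-1)(1+1/J)Mm\le(k-1)\bar b.
\]
Hence $\Pr(\chi_I=1,\,S_I>(k-1)\bar b\,|\,\G_I)\le\theta^k$.

The formula $\varphi(z)=z^2\int_0^1(1-v)e^{vz}dv$ shows that $\varphi(x)/x^2$ increases on $\R$ and that $\varphi(kz)\le k^2e^{(k-1)z}\varphi(z)$. Since $\mu=O(1)$, we have $z=O(\log u)$, and \eqref{eq:g} gives $\theta e^z=O(M^{-1}\log u)\to0$. Also $\theta\bar b^2=O(m)$. Therefore
\[
\E[\chi_I\varphi(\lambda S_I)\one\{S_I>\bar b\}|\G_I]\le\sum_{k\ge2}\theta^k\varphi(kz)\le\theta\varphi(z)\sum_{k\ge2}k^2(\theta e^z)^{k-1}=o(m)\frac{\varphi(z)}{\bar b^2}.
\]
As in Bennett (1962), the monotonicity of $\varphi(x)/x^2$ gives the pointwise bound
\[
\chi_Ie^{\lambda S_I}\le1+\lambda S_I+S_I^2\,\varphi(z)/\bar b^2+\chi_I\varphi(\lambda S_I)\one\{S_I>\bar b\}.
\]
If $I$ is not good, the left side of \eqref{eq:block} vanishes. If $I$ is good, it is at most
\[
1+\frac\lambda T+\big(\sigma^2Jm+B+1+o(m)\big)\frac{\varphi(z)}{\bar b^2}\le1+\frac\lambda T+Jm\Big(1+\frac2J\Big)\frac{\sigma^2\varphi(z)}{\bar b^2}.
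\]
By the definition of $z$ we have $\sigma^2\varphi(z)=z\mu Mm$. So the right side equals $1+\lambda/T+\lambda\mu Jm$, which proves \eqref{eq:block}.

\medskip\noindent\emph{Step 4: verification of \eqref{eq:step}.}
We average over shifted families of blocks, in the manner of the fractional covers of Janson (2004). Fix $s$. For $0\le a\le J$ and $l\ge0$, let $I_{a,l}$ be the interval of length $Jm$ that starts at $s+(a+1)m+l(J+1)m$. For $s\le k\le T$ put
\[
U_a(k)=\sum_{l:\,I_{a,l}\subset[s,k]}(S_{I_{a,l}}-\mu'Jm).
\]
Blocks of one family are separated by gaps of length $m$, and $\F_s\subset\G_{I_{a,0}}$. By \eqref{eq:block}, the successive products of $\chi_I\exp\{\lambda(S_I-\mu'Jm)\}$ along a family form a supermartingale. By Ville's inequality, the probability given $\F_s$ that $E$ occurs and $\max_{a,k}U_a(k)>(d+\log(J+1))/\lambda$ is at most $e^{-d}$.

Every time is counted in at most $J$ of the $J+1$ sums $U_a(k)$. Every time in $[s+(J+1)m,\,k-Jm]$ is counted in exactly $J$ of them. Thus on $E$,
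\[
Z_k-Z_{s-1}\le\frac1J\sum_{a=0}^JU_a(k)+(2J+1)Mm.
\]
Since $1/\lambda=(1+2/J)\ell(\mu,Mm)$, condition \eqref{eq:step} holds with
\[
h_j=(1+2/J)^2\big(d+\log(J+1)\big)\ell(\mu,M_jm_j)+(2J+1)M_jm_j.
\]

\noindent\emph{Step 5: summing the levels.}
We claim that
\begin{equation}\label{eq:hj}
h_j\le(1+o(1))(1+2/J)^2\,(q/J)\,\ell(\mu,b(jq/J)).
\end{equation}
Suppose first that $q\ge\log^2T$. Then $M_jm_j\sim b(jq/J)$, and $M_jm_j/\ell(\mu,M_jm_j)=O(\log q)=o(d)$. So \eqref{eq:hj} follows from \eqref{eq:scale}.

Suppose next that $q<\log^2T$. Evaluating \eqref{eq:Q} at $T^{-1/2}$ shows that $Q_T(q)=O(\sqrt T\log^2T)$, so $\mu=O(T^{-1/2}\log^2T)$ and $\mu M_jm_j\to0$. Hence $\ell(\mu,M_jm_j)\sim\sigma^2/(2\mu)<\ell(\mu,b(jq/J))$ and $M_jm_j=o(1/\mu)$. This gives \eqref{eq:hj} again.

By \eqref{eq:scale},
\[
\sum_{j=1}^J\frac qJ\,\ell(\mu,b(jq/J))\le\int_0^{q(1+1/J)}\ell(\mu,b(u))\,du\le(1+1/J)^{1+\delta}\int_0^q\ell(\mu,b(u))\,du.
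\]
Lemma \ref{l:ladder} now shows that, outside an event of probability $(J+1)e^{-Jd}=e^{-q}/4$,
\[
\max_{k\le T}\sum_{t=1}^kX_t\le\mu T+1+\sum_jh_j\le(1+o(1))(1+2/J)^{3+\delta}Q_T(q).
\]
Taking $J$ large proves \eqref{eq:goal}.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{The extremal sequences}
The example of Fan, Grama and Liu (2012) multiplies a random walk by a scale that is drawn once. We instead raise the scale and the memory in stages, each time the path has become rarer. The construction has two versions. Version I, for Theorem \ref{t:sharp}, uses $\sigma=0$ and $B=1$. Version II, for Theorem \ref{t:prod}(b), uses $\sigma>0$ with $\psi_\alpha(\sigma)<B$.

A \emph{plan} is a list of positive integers $N_1,\dots,N_J$ and $u_0<\dots<u_J$ with $u_0\ge u_*$, where $u_*$ is a large constant. It governs a segment of time made of $J$ consecutive stages, of lengths $N_1,\dots,N_J$. Put $\Delta_j=u_j-u_{j-1}$, $\bar u_j=u_{j-1}-\sqrt{u_{j-1}}$ and
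\[
M_j=\bar u_j^{1/\alpha},\qquad m_j=\lfloor\kappa\bar u_j^{1/\gamma}\rfloor,\qquad b_j=(M_j-2\sigma)m_j,\qquad n_j=\lfloor N_j/m_j\rfloor.
\]
Stage $j$ consists of $n_j$ blocks of length $m_j$, followed by fewer than $m_j$ spare times. Let $\pi_j=1/2$ in Version I and $\pi_j=\sigma^2m_j/(b_j^2+\sigma^2m_j)$ in Version II.

Each stage is either active or inactive. Let $\varepsilon_t$ be independent symmetric signs. On a block of an active stage $j$, set
\[
\xi_t=\zeta/m_j+\sigma(\varepsilon_t-\bar\varepsilon).
\]
Here $\bar\varepsilon$ is the average of the signs over the block, and $\zeta$ is a fresh copy, one for each block, of $b_j(\mathrm{Bernoulli}(\pi_j)-\pi_j)/(1-\pi_j)$. At all other times set $\xi_t=\sigma\varepsilon_t$. The sum over the blocks of an active stage is then distributed as
\[
W_j=\frac{b_j}{1-\pi_j}\big(\mathrm{Bin}(n_j,\pi_j)-n_j\pi_j\big).
\]

Let $y_j$ be the largest number with $\Pr(W_j\ge y_j)\ge e^{-\Delta_j}$. An active stage \emph{succeeds} if its block sum is at least $y_j$ and an independent coin shows heads. The coin is biased so that success has conditional probability exactly $e^{-\Delta_j}$. Stage $1$ is active with probability $e^{-u_0}$, and stage $j+1$ is active if and only if stage $j$ succeeds. Thus stage $j$ is active with probability $e^{-u_{j-1}}$, and all stages succeed with probability $e^{-u_J}$. Let $\F_t$ be generated by $\xi_s$, $s\le t$, and the status of the stages that have begun by time $t$.

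\begin{lemma}\label{l:member}
For $u_*$ large, $\{\xi_t\}$ satisfies (M) with $K=1$, and also $\E|\E_{t-m}\xi_t|\le e^{-m^\gamma/c_\rho}$. In Version II, $\E\xi_s\xi_t=\sigma^2\one\{s=t\}$ and (P) holds.
\end{lemma}
\begin{proof}
On an active block of stage $j$ we have $|\xi_t|\le M_j$. So $\E\psi_\alpha(|\xi_t|)\le\psi_\alpha(\sigma)+e^{-\sqrt{u_{j-1}}}\le B$.

Given its status and everything before it, a block has mean zero. In Version II it also has covariance matrix $\sigma^2I$. Indeed, on an active block $\operatorname{Var}\zeta=\sigma^2m_j$, and $\operatorname{Cov}(\varepsilon_s-\bar\varepsilon,\varepsilon_t-\bar\varepsilon)=\one\{s=t\}-1/m_j$.

It follows that $\E_{t-m}\xi_t=0$ unless $t-m$ and $t$ lie in one active block, and then $|\E_{t-m}\xi_t|\le M_j$. Likewise, in Version II and for $s\le t$, the difference $\E_{s-m}[\xi_s\xi_t]-\sigma^2\one\{s=t\}$ vanishes unless $s-m$ and $t$ lie in one active block. In that case its absolute value is at most $2M_j^2$. Both exceptional cases require $m<m_j$, and then the stage is active with probability
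\[
e^{-u_{j-1}}\le e^{-\sqrt{u_{j-1}}}e^{-m^\gamma/c_\rho}.
\]
For $u_*$ large we have $M_j\ge1$ and $2M_j^{p\vee2}e^{-\sqrt{u_{j-1}}}\le1$, which proves the lemma.
\end{proof}

\paragraph{A stationary version.}
Give each plan a probability proportional to $\prod_k(2k)^{-3}$, the product being over its entries $k$. The total mass and the mean segment length are finite, because $\sum_{k\ge1}k(2k)^{-3}<1$. Concatenate independent segments with independent random plans, and take the stationary version of this regenerative process. It is ergodic, being a factor of a tower with integrable height over an i.i.d.\ sequence.

Add the positions and plans of all segments to every $\F_t$. The proof of Lemma \ref{l:member} applies conditionally on them, so the lemma remains true. A segment with a given plan starts at a given time with probability equal to the probability of that plan divided by the mean length. In the plans used below, $J$ is fixed and all entries are $O(T)$. Passing to the stationary version therefore multiplies the probability of success by at least $T^{-c_J}$. This factor is $e^{-o(q)}$ when $\log T=o(q)$.

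\paragraph{A binomial bound.}
The theorem of Serov and Zubkov (2012) implies that, for an integer $k=N\pi+x$ with $N\pi<k<N$,
\[
\Pr(\mathrm{Bin}(N,\pi)\ge k)\ge1-\Phi\big(\sqrt{2\mathcal H}\big),\qquad\mathcal H=k\log\frac{k}{N\pi}+(N-k)\log\frac{N-k}{N-N\pi},
\]
where $\Phi$ is the standard normal distribution function. Taking $(N,\pi)=(n_j,\pi_j)$, we obtain:
\begin{equation}\label{eq:bin}
\text{if }\Delta_j\to\infty\text{ and }\limsup\mathcal H/\Delta_j<1,\text{ then eventually }y_j\ge\frac{b_jx}{1-\pi_j}.
\end{equation}

\subsection{Linear processes}
\begin{proof}[Proof of Theorem \ref{t:sharp}]
Let $w_s=|\be_i'A_{T,s}|_1/v_T$. For innovations of the stated form, $\sum_{t=1}^TY_{it}=Kv_T\sum_sw_s\xi_s$, and (M) follows from Lemma \ref{l:member}. Let $f\ge0$ be the limit in \eqref{eq:profile}. It has norm $1$.

Fix $0<\eta<1/2$. Choose a step function of norm $1$ at distance less than $\eta$ from $f$. We take it to have values $f_1,\dots,f_J>0$ on adjacent intervals of a common length $\tau$, starting at $x_0$, and to vanish elsewhere. After refining the intervals, $\theta_j:=\tau f_j^2\le\eta^2$. Note that $\sum_j\theta_j=1$. Define $a_0<\dots<a_J<1$ by
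\[
a_j^{1+\beta}=\eta+(1-2\eta)(\theta_1+\dots+\theta_j).
\]
Use Version I with $N_j=\lfloor\tau T\rfloor$ and $u_j=\lfloor a_jq\rfloor$, starting the segment at $\lfloor x_0T\rfloor+1$. Let $\tilde w_s=f_j/\sqrt T$ on stage $j$ and $\tilde w_s=0$ outside the segment. Eventually $|w-\tilde w|_2\le\eta$.

Since $q^{1+1/\gamma}=o(T)$, we have $\Delta_j=o(n_j)$. For $\pi=1/2$ and $x=o(N)$, we have $\mathcal H\sim2x^2/N$. So \eqref{eq:bin} gives
\[
y_j\ge(1-o(1))\,b_j\sqrt{2n_j\Delta_j}=(1-o(1))\sqrt{2\kappa\tau Tq^{1+\beta}a_{j-1}^\beta(a_j-a_{j-1})}.
\]
By the mean value theorem, $(1-2\eta)\theta_j\le(1+\beta)a_j^\beta(a_j-a_{j-1})$. Also $(a_j/a_{j-1})^\beta\le1+\theta_j/\eta\le1+\eta$. If all stages succeed, it follows that
\[
\sum_s\tilde w_s\xi_s\ge\sum_j\frac{f_jy_j}{\sqrt T}\ge(1-o(1))\sqrt{\frac{1-2\eta}{1+\eta}}\;G(q)\sum_j\theta_j.
\]
This event has probability at least $e^{-a_Jq}$, or $e^{-a_Jq-o(q)}$ in the stationary version. Eventually this exceeds $2e^{-q}$. By Theorem \ref{t:scalar}, $|\sum_s(w_s-\tilde w_s)\xi_s|\le2\eta G(q)$ outside an event of probability $e^{-q}$. Taking $\eta$ small completes the proof.
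\end{proof}

\subsection{Mixingale products}
\begin{proof}[Proof of Theorem \ref{t:prod}(b)]
Rescale so that $c_\infty K=1$. Choose $i$ with $|\be_i'C(1)|_1=c_\infty$, and put $\X_t=K\xi_t\sgn(C(1)'\be_i)$ with $\xi_t$ from Version II. Then $\be_i'C(1)\X_t=\xi_t$, and every other coordinate of $C(1)\X_t$ is $\xi_t$ times a number in $[-1,1]$. So (M) and (P) hold by Lemma \ref{l:member}. By \eqref{eq:BNrem}, it suffices to show that, for each $\epsilon>0$, eventually
\[
\Pr\Big(\sum_{t=1}^T\xi_t>(1-\epsilon)Q_T(q)\Big)\ge2e^{-q}.
\]

Fix $J$, and let $d=\lfloor q/(J+2)\rfloor$ and $u_j=(j+1)d$. Then $b_j\le b(jd)$ and $b_j\sim b(jd)$. Let $\mu$ minimise $\mu T+d\sum_{j=1}^J\ell(\mu,b_j)$, and call the minimum $\widetilde Q$. Comparing sums with integrals and using \eqref{eq:scale}, we get
\begin{equation}\label{eq:Qtilde}
(1-o(1))\Big(\frac J{J+2}\Big)^{1+\delta}Q_T(q)\le\widetilde Q\le Q_T(q).
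\end{equation}
In particular $\mu=O(1)$. Put
\[
z_j=g(\mu b_j/\sigma^2),\qquad\omega(z)=ze^z-e^z+1,\qquad a_j=\frac{d}{\omega(z_j)},\qquad T_j=\frac{a_jb_j^2}{\sigma^2}.
\]
The derivative of $\varphi(z)/z$ is $\omega(z)/z^2$, so $d\cdot\partial_\mu\ell(\mu,b_j)=-T_j$. The first-order condition is therefore $\sum_jT_j=T$. From $z(e^z-1)=\omega(z)+\varphi(z)$ we obtain
\begin{equation}\label{eq:gain}
\sum_jb_ja_j(e^{z_j}-1)=\sum_j\big(d\,\ell(\mu,b_j)+\mu T_j\big)=\widetilde Q.
\end{equation}

We have $z_j=O(\log q)$, and $e^{z_j}=O(b_j\log q)$ by \eqref{eq:g}. Also $\omega(z)\le z(e^z-1)$. Hence
\[
\pi_je^{z_j}=O\Big(\frac{\log q}{M_j}\Big)\to0,\qquad\frac{m_j}{T_j}=O\Big(\frac{\log^2q}{dM_j}\Big)\to0,\qquad a_j(e^{z_j}-1)\ge\frac d{z_j}\to\infty.
\]
Choose integers $N_j$ with $|N_j-T_j|\le1$ and $\sum_jN_j=T$, and let the segment be $[1,T]$. Then $a_j':=n_j\pi_j\sim a_j$.

Fix $0<\eta<1$. Choose $x\sim(1-\eta)a_j(e^{z_j}-1)$ such that $a_j'+x$ is an integer. This integer is $o(n_j)$. Let $h(v)=(1+v)\log(1+v)-v$. The inequality $\log(1-v)\le-v$ gives
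\[
\mathcal H\le a_j'h(x/a_j')+x^2/(n_j-a_j').
\]
The function $h$ is convex, with $h(0)=0$ and $h(e^z-1)=\omega(z)$. So the first term is at most $(1-\eta+o(1))d$. Since $h(v)\ge v^2/(2+2v)$, we have $(e^z-1)^2\le2e^z\omega(z)$. So the second term is $O(\pi_je^{z_j}d)=o(d)$. As $\Delta_j=d$, \eqref{eq:bin} yields
\[
y_j\ge(1-\eta-o(1))\,b_ja_j(e^{z_j}-1).
\]
The spare times of stage $j$ contribute at least $-\sigma m_j$, and $m_j=o(y_j)$. By \eqref{eq:gain}, if all stages succeed then $\sum_{t=1}^T\xi_t\ge(1-\eta-o(1))\widetilde Q$.

This event has probability at least $e^{-q(J+1)/(J+2)}$, up to a factor $e^{-o(q)}$ in the stationary version. Eventually this exceeds $2e^{-q}$. In view of \eqref{eq:Qtilde}, taking $J$ large and $\eta$ small completes the proof.
\end{proof}

\end{document}
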